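\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The Price of Parameter-free Distributed Optimization:\\ an Instance-wise Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
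This paper determines, up to logarithmic factors, how fast a linear distributed optimization algorithm can be if it must converge for all strongly convex costs. Such algorithms exchange vectors, treat all directions alike and do not adapt their coefficients to the iterates. Their memory, local computation and time variation are unrestricted. To every connected graph and every tuple of positive definite local Hessians we associate a number $D$, given by semidefinite programming. We prove that, in the worst case over a small neighborhood of that instance and of its block-diagonal copies, every such algorithm asymptotically needs $\widetilde\Omega(D)$ communication rounds per digit of accuracy. A port-Hamiltonian scheme, which converges for all values of its parameters, needs $O(D)$ rounds once tuned. In particular, on paths, cycles, stars and complete graphs, when the Hessians nearly coincide and have condition number $\kappa$, unconditional convergence slows linear algorithms down by a factor of order at least $\sqrt\kappa$.
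\end{abstract}

\section{Introduction}

In consensus optimization, the agents of a network minimize a sum of private costs by exchanging messages with their neighbors. Most algorithms converge only when their parameters satisfy inequalities that involve global constants. Aldana-L\'opez, Macchelli, Notarstefano, Arag\"u\'es and Sag\"u\'es \cite{source} call an algorithm \emph{parameter-free} when convergence needs no such information. They pursue this goal with a Port-Hamiltonian System (PHS) and its Mixed Implicit Discretization (MID), and propose to spend the freedom in the step size on speed. In their experiments the speed first improves with the step size and then deteriorates. This raises the question studied here: on a given problem, how fast can an algorithm be if it is not allowed to diverge on any other?

Three lines of work bear on this question. We discuss unconditionally convergent designs first, then complexity bounds, and finally adaptive methods.

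Passivity and circuit analogies are established sources of convergent algorithms \cite{hatanaka,circuits,jane}. In discrete time, the primal-dual method of multipliers \cite{pdmm} is a Peaceman--Rachford splitting and is nonexpansive for every penalty \cite{sherson}. Ryu \cite{ryu} proved that Douglas--Rachford splitting is the only unconditionally convergent two-operator splitting with one resolvent call per operator and no additional memory. These results leave open what more memory, more local work or varying step sizes could achieve. Cyclic step sizes, for instance, are known to accelerate alternating direction methods on certain noncommuting problems \cite{widlund}.

On the side of complexity, Scaman et al.\ \cite{scaman} showed that the optimal number of rounds is of order $\sqrt{\kappa/\gamma}\log(1/\varepsilon)$ for condition number $\kappa$ and spectral gap $\gamma$; see also \cite{kovalev}. Their lower bound exhibits a hard graph with hard costs, and other instances can be much easier. When the local Hessians are close, approximate Newton methods converge at a rate that does not depend on $\kappa$ \cite{dane}, and the known lower bounds weaken accordingly \cite{as15}. Those methods can diverge when the Hessians are not close. The earlier result nearest to ours in spirit is due to Arjevani and Shamir \cite{as16}. They use polynomial arguments to bound centralized methods whose coefficients are fixed in advance, including methods that are not told the strong convexity constant. Their bounds also concern the worst case over a whole function class.

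Adaptive methods remove tuning through line searches or curvature estimates \cite{kuruzov,chen}. They depend nonlinearly on the iterates, and our lower bound does not apply to them.

We make two contributions. The first is a lower bound for \emph{every} connected graph and \emph{every} tuple of positive definite Hessians. It applies to all linear algorithms (Definition~\ref{def:linear}) that converge on all strongly convex quadratics, even those designed for the instance at hand. Near that instance, their worst-case asymptotic number of rounds per digit is at least an explicit number $D$, up to logarithmic factors. The neighborhood includes block-diagonal copies of the instance, and its radius enters only through a logarithm. The second contribution is a matching upper bound. A PHS with lossless links converges for all link weights and restart periods, and needs $O(D)$ rounds per digit when they are chosen appropriately. Thus, within linear parameter-free algorithms, the PHS approach is nearly optimal instance by instance. We deduce that such algorithms gain essentially nothing from similarity of the costs on standard topologies.

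The iteration in our upper bound combines known ingredients, namely wave variables \cite{fettweis,pdmm} and restarted Halpern iteration \cite{lieder,park,luyang}. What is new there is the choice of weights and the error bound in terms of $D$. The duality that produces the weights is modeled on \cite{sun}. The lower bound rotates the Hessians through complex angles, which recalls the Combes--Thomas method \cite{combes}. Measuring difficulty near a single instance follows the local minimax viewpoint of \cite{chatterjee}.

Section~\ref{sec:problem} defines the algorithms and their speed. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or its induced norm, $\otimes$ is the Kronecker product, and $\ii=\sqrt{-1}$. On $\R^m\otimes\R^n$, we abbreviate $H\otimes I_n$ to $H$. Logarithms are natural. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

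\section{Problem statement and preliminaries}\label{sec:problem}

\subsection{Problem statement}

Let $\G$ be a connected undirected graph with $N\ge2$ agents, diameter $\Delta$ and neighbor sets $\mathcal N_i$. The agents seek
\[
\theta^*=\arg\min_{\theta\in\R^m}\sum_{i=1}^N f_i(\theta),
\]
where each $f_i$ is strongly convex with Lipschitz gradient and is known only to agent $i$. The lower bound uses only quadratic costs
\begin{equation}\label{eq:quad}
f_i(\theta)=\tfrac12\theta^\top H_i\theta-b_i^\top\theta,\qquad H_i\succ0 .
\end{equation}
We call $\HH=(H_1,\dots,H_N)$ an \emph{instance}, and set
\[
S=\sum_iH_i,\qquad \lambda=\lambda_{\min}(S),\qquad
\kappa=\frac{\max_i\lambda_{\max}(H_i)}{\min_i\lambda_{\min}(H_i)} .
\]

\subsection{Linear algorithms and their speed}

\begin{definition}\label{def:linear}
In a \emph{linear algorithm}, agent $i$ holds at round $k$ a finite stack $x_i[k]$ of vectors in $\R^m$ and outputs an estimate $q_i[k]\in\R^m$. On the costs \eqref{eq:quad},
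\begin{equation}\label{eq:alg}
\begin{gathered}
x_i[0]=B_i(H_i)b_i,\qquad q_i[k]=C_i^k(H_i)x_i[k],\\
x_i[k+1]=\sum_{j\in\mathcal N_i\cup\{i\}}A_{ij}^k(H_i)\,x_j[k].
\end{gathered}
\end{equation}
Every $m\times m$ block $a(\cdot)$ of these matrices satisfies $a(O^\top HO)=O^\top a(H)O$ for all orthogonal $O$. The blocks are otherwise arbitrary, and may depend on $i,j,k,m$ and $\G$.
\end{definition}

In each round, an agent may therefore compute any number of gradient, proximal, conjugate-function or local Newton steps. It may use the eigenvalues of its own Hessian, and store or send any number of vectors. Started from zero, MID, gradient tracking, ADMM and approximate Newton methods are linear algorithms. They remain so under any prescribed schedule of step sizes, momentum or restarts. Line searches and the exchange of Hessian matrices are excluded.

\begin{definition}\label{def:free}
A linear algorithm is \emph{parameter-free on $\G$} if $q_i[k]\to\theta^*$ for all $i$ and all costs \eqref{eq:quad}, in every finite dimension.
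\end{definition}

This asks less than the notion in \cite{source}. It concerns one graph, one initialization and quadratic costs, and requires neither a rate nor internal stability.

The asymptotic rate of an algorithm on an instance is
\[
r(\HH)=-\limsup_{k\to\infty}\frac1k\log\ \max_{\|b\|\le1}\ \max_i\|q_i[k]-\theta^*\| .
\]
Its \emph{time constant} on a set $\U$ of instances is $T(\U)=1/\inf_{\HH'\in\U}r(\HH')$, with $T(\U)=\infty$ if the infimum is not positive. This is the asymptotic number of rounds needed to reduce the error by a factor $e$.

A single known instance can be solved in finitely many rounds by a polynomial in $S$, so speed must be measured on a neighborhood. For $0<\delta\le1/2$, let $\U_\delta^n(\HH)$ be the set of instances $\HH'$ on $\R^m\otimes\R^n$ such that
\[
(1-\delta)H_i\otimes I_n\preceq H_i'\preceq(1+\delta)H_i\otimes I_n\qquad\text{for all }i,
\]
and let $\U_\delta(\HH)=\bigcup_{n\ge1}\U_\delta^n(\HH)$. The instance $(H_i\otimes I_n)_i$ consists of $n$ independent copies of $\HH$.

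\section{A speed limit for parameter-free algorithms}\label{sec:lower}

\subsection{The condition number of an instance}

A \emph{field} is a tuple $\psi=(\psi_1,\dots,\psi_N)$ of vectors in some $\R^m\otimes\R^n$. Its Lipschitz constant, mean and energy are
\[
\begin{gathered}
\lip(\psi)=\max_{i,\ j\in\mathcal N_i}\|\psi_i-\psi_j\|,\qquad
\overline\psi=S^{-1}\sum_iH_i\psi_i,\\
Q(\psi)=\frac1\lambda\sum_i(\psi_i-\overline\psi)^\top H_i(\psi_i-\overline\psi).
\end{gathered}
\]

\begin{definition}
The \emph{condition number} $D=D(\G,\HH)$ is given by
\begin{equation}\label{eq:D}
D^2=\max_{1\le o\le N}\ \max_{\lip(\psi)\le1}\ \Big(\|\psi_o-\overline\psi\|^2+Q(\psi)\Big).
\end{equation}
\end{definition}

If $\psi_i$ is the minimizer of $f_i$, then $\overline\psi$ is the global minimizer. So $D$ measures how far, in distance and in cost, the solution can be from local minimizers that nearly agree across every edge.

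We may take $\overline\psi=0$ in \eqref{eq:D}. The objective and constraints are then linear in the $Nm\times Nm$ Gram matrix of $\psi$. Hence, for each $o$, the inner problem is a semidefinite program with compact feasible set. The field $\psi_i=\dist(o,i)w$, with $w$ a unit vector and $o$ an endpoint of a diameter, shows that $D\ge\Delta/2$.

\subsection{The lower bound}

\begin{theorem}\label{th:lower}
For every connected graph $\G$, every instance $\HH$ and every $0<\delta\le1/2$, each linear algorithm that is parameter-free on $\G$ satisfies
\[
T(\U_\delta(\HH))\ \ge\ \frac{c\,D(\G,\HH)}{(\log N)^4\,\log(N\kappa/\delta)},
\]
where $c>0$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. Its idea is to rotate the Hessians through angles that vary slowly along the edges. The residual after $k$ rounds is then an entire function of the rotation parameter, of exponential type about $k$. Unconditional convergence controls this function for all real parameters, and fast convergence near $\HH$ makes it exponentially small near the origin. Together, these facts force it to be small on a complex disc whose radius is comparable to the rate. However, the residual cannot be small where the rotated Hessians have a singular sum. We construct such a point at a distance of about $1/D$.

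When the Hessians nearly coincide, no copies are needed and the constants are explicit. Let $\sigma^2$ be the largest variance, over a uniformly chosen agent, of a real function that changes by at most one along each edge. This is the spread constant of $\G$ \cite{alon}.

\begin{corollary}\label{cor:similar}
Let $H_1=\dots=H_N$ with $\kappa\ge2$, and let $0<\delta\le1/2$. Each linear algorithm that is parameter-free on $\G$ satisfies
\[
T(\U^1_\delta(\HH))\ \ge\ \frac{\sigma\sqrt\kappa}{44\log\big(33\Delta/(\sigma\delta)\big)} .
\]
\end{corollary}

For time-invariant algorithms, the obstruction is visible on scalar problems with equal curvatures.

\begin{corollary}\label{cor:scale}
Let a linear algorithm be parameter-free on $\G$, with blocks that are rational functions of $H_i$ independent of $k$ and $m$. Assume that the algebraic multiplicity of the eigenvalue $1$ of its iteration matrix depends only on $m$. Let $\varrho(h)$ be the largest modulus of the other eigenvalues when $m=1$ and all $H_i=h$. Then, for all large $h$,
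\[
\max\{\varrho(h),\varrho(1/h)\}\ \ge\ 1-C'\,\frac{\log h}{h},
\]
where $C'$ depends only on the algorithm and on $\G$.
\end{corollary}

The two problems in Corollary~\ref{cor:scale} differ only in the units of the cost. Such an algorithm therefore has a preferred scale built in, even if no step size appears in its description. Both corollaries are proved in Appendix~\ref{ap:cor}.

\section{PHS-based optimization at the speed limit}\label{sec:upper}

\subsection{The wave scheme}

Give each edge of a connected spanning subgraph a weight $c_{ij}=c_{ji}>0$, and ignore the other edges. Agent $i$ holds an incoming wave $u_{ij}$ for each neighbor $j$. It computes its estimate and its outgoing waves by the local implicit step
\begin{equation}\label{eq:wave}
\sum_jc_{ij}(u_{ij}-q_i)=\nabla f_i(q_i),\qquad y_{ij}=2q_i-u_{ij}.
\end{equation}
Strong convexity makes $q_i$ unique. The links exchange the waves, which defines a map $W$ by $W(u)_{ij}=y_{ji}$.

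This is a discrete-time PHS in scattering form. The exchange preserves the Hamiltonian $\sum c_{ij}\|u_{ij}\|^2$, and any two solutions of \eqref{eq:wave} obey the power balance
\begin{equation}\label{eq:balance}
\sum_jc_{ij}\big(\|y_{ij}-y'_{ij}\|^2-\|u_{ij}-u'_{ij}\|^2\big)
=-4(q_i-q_i')^\top\big(\nabla f_i(q_i)-\nabla f_i(q_i')\big).
\end{equation}
Hence $W$ is nonexpansive in the norm given by $\|u\|_c^2=\sum c_{ij}\|u_{ij}\|^2/\sum c_{ij}$, where the sums run over ordered pairs. Given a period $K\ge1$, the \emph{wave scheme} is
\begin{equation}\label{eq:halpern}
u[pK+l+1]=\frac1{l+2}\,u[pK]+\frac{l+1}{l+2}\,W(u[pK+l]),\qquad p\ge0,\quad 0\le l<K .
\end{equation}
Each step takes one round. Started from zero, it is a linear algorithm.

\subsection{Matching the weights with the instance}

\begin{lemma}\label{le:weights}
There is a probability vector $\pi$ on the edges, with connected spanning support, such that every field satisfies
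\begin{equation}\label{eq:poincare}
\sum_i\nu_i\|\psi_i-\overline\psi\|^2+Q(\psi)\le D^2\sum_{\{i,j\}}\pi_{ij}\|\psi_i-\psi_j\|^2,
\qquad \nu_i=\frac12\sum_j\pi_{ij}.
\end{equation}
\end{lemma}
\begin{proof}
For each $o$, the program in \eqref{eq:D} is strictly feasible on the subspace $\overline\psi=0$. By semidefinite duality there is a probability vector $\pi^o$ on the edges such that, for all fields,
\[
\|\psi_o-\overline\psi\|^2+Q(\psi)\le D^2\sum_{\{i,j\}}\pi^o_{ij}\|\psi_i-\psi_j\|^2 .
\]
The matrix with $(o,i)$ entry $\frac12\sum_j\pi^o_{ij}$ is row-stochastic. Let $\nu$ be a stationary distribution of it, and put $\pi=\sum_o\nu_o\pi^o$. Then $\nu_i=\frac12\sum_j\pi_{ij}$, and averaging the inequalities with weights $\nu_o$ gives \eqref{eq:poincare}. If the support were not connected and spanning, some nonconstant field would make the right side zero while $Q(\psi)>0$.
\end{proof}

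\begin{theorem}\label{th:upper}
Consider the wave scheme \eqref{eq:wave}, \eqref{eq:halpern}.
\begin{enumerate}
\item[a)] For all positive weights, all $K\ge1$, all initial states and all strongly convex costs with Lipschitz gradients, $q_i[k]\to\theta^*$ for every $i$.
\item[b)] Given $\HH$, take $c_{ij}=\lambda D\pi_{ij}$ and $K=\lceil48D\rceil$. If the costs are $C^2$ functions on some $\R^m\otimes\R^n$ with $\frac12H_i\preceq\nabla^2f_i\preceq\frac32H_i$ everywhere, then
\[
\Big(\sum_i\nu_i\|q_i[k]-\theta^*\|^2\Big)^{1/2}\le2^{-\lfloor k/K\rfloor}\dist_c(u[0],\Fix W).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:upper}. Since $D\ge1/2$, we have $K\le50D$. Theorems~\ref{th:lower} and~\ref{th:upper} therefore give, for every $\G$, $\HH$ and $0<\delta\le1/2$,
\begin{equation}\label{eq:main}
\frac{c\,D}{(\log N)^4\log(N\kappa/\delta)}\ \le\ \inf T(\U_\delta(\HH))\ \le\ 73\,D,
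\end{equation}
where the infimum is over all linear algorithms that are parameter-free on $\G$.

\begin{remark}
As in \cite{source}, the parameters affect only the speed. Attaining the right side of \eqref{eq:main} uses knowledge of $\G$ and $\HH$. If that knowledge is wrong, the scheme still converges.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[Two agents]
For $N=2$, writing \eqref{eq:D} in terms of $\psi_1-\psi_2$ gives
\[
D^2=\max_{i=1,2}\big\|H_iS^{-2}H_i+\lambda^{-1}(H_1^{-1}+H_2^{-1})^{-1}\big\| .
\]
If $H_1=\diag(\kappa,1)$ and $H_2=\diag(1,\kappa)$, then $D^2=\kappa/(\kappa+1)$, and the time constant in \eqref{eq:main} is bounded. If $H_1=H_2=\diag(\kappa,1)$, then $D^2=(1+\kappa)/4$. The two instances have the same local spectra, so a bound in terms of $\kappa$ and $\gamma$ cannot distinguish them. For linear parameter-free algorithms, the one with equal Hessians is the hard one.
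\end{example}

\begin{example}[The price of unconditional convergence]\label{ex:price}
Let $\G$ be a path, cycle, star or complete graph, so that $\sigma\ge c\Delta$. Let all $H_i$ be equal, with $\kappa\ge2$, and let $\delta\le1/10$. On an instance $\HH'\in\U_\delta(\HH)$, agent~1 can broadcast $\theta$, collect the gradients and set
\[
\theta^+=\theta-(NH_1')^{-1}\sum_i\nabla f_i(\theta),
\]
in the manner of \cite{dane}. This linear algorithm takes at most $2\Delta$ rounds per step, and its spectral radius is at most $2\delta/(1-\delta)\le3\delta$. Its time constant is thus $O(\Delta/\log(1/\delta))$. It diverges on some other instances.

By Corollary~\ref{cor:similar}, every linear algorithm that converges on all instances has time constant $\Omega(\Delta\sqrt\kappa/\log(1/\delta))$ on the same set. Since $D\le\Delta\sqrt{1+\kappa}$, this order is exact for fixed $\delta$. The guarantee of convergence then costs a factor $\Theta(\sqrt\kappa)$. In particular, the bound holds for MID with any step size schedule under which it converges for all costs.
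\end{example}

\begin{remark}
Linearity cannot simply be dropped. The conjugate gradient method preconditioned by $H_1'$ converges for all costs \eqref{eq:quad} and keeps the fast rate of Example~\ref{ex:price}. It computes its coefficients from inner products of the iterates.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For linear algorithms, the best asymptotic speed compatible with unconditional convergence is determined near every instance, up to logarithmic factors, by the number $D$. A tuned PHS with lossless links attains it. More memory, more local work and step size schedules cannot improve on this scheme by more than those factors. A substantially faster method must either risk divergence or leave the linear class, for example by adapting to its iterates. We have not tried to optimize the factor $(\log N)^4$, and we do not know whether it can be removed.

\appendix

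\section{Auxiliary facts}\label{ap:facts}

\begin{proposition}[\cite{borwein,ransford}]\label{pr:complex}
The following statements hold.
\begin{enumerate}
\item[a)] A trigonometric polynomial of degree $k$ that is bounded by $1$ on an interval is bounded by $C_0^k$ on $\R$, where $C_0$ depends only on the interval.
\item[b)] Let $F$ be an entire matrix function with $\|F(z)\|\le C_Fe^{a|\im z|}$. For $z\notin\R$,
\[
\log\|F(z)\|\le a|\im z|+\frac1\pi\int_\R\frac{|\im z|}{|z-s|^2}\log\|F(s)\|\,ds .
\]
The probability measure in this integral gives mass at least $1/2$ to $[-s_0,s_0]$ when $|z|\le s_0$.
\item[c)] If $F$ is entire and $0<s_1<|t|<s_2$, then $\log\|F(t)\|$ is at most the average of $\log\|F\|$ over the circles of radii $s_1$ and $s_2$ with respect to harmonic measure. This measure is absolutely continuous, and the inner circle has mass $\log(s_2/|t|)/\log(s_2/s_1)$.
\end{enumerate}
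\end{proposition}

\begin{proposition}[\cite{bauschke,lieder}]\label{pr:fixed}
Let $W$ be a nonexpansive map of a Euclidean space that has a fixed point.
\begin{enumerate}
\item[a)] For $0<\alpha<1$, the iterates of $\alpha I+(1-\alpha)W$ converge to a fixed point.
\item[b)] The iterates $u^{l+1}=\frac1{l+2}u^0+\frac{l+1}{l+2}W(u^l)$ satisfy
\[
\|u^l-W(u^l)\|\le\frac{2\dist(u^0,\Fix W)}{l+1}.
\]
\end{enumerate}
\end{proposition}

\section{Proof of Theorem \ref{th:lower}}\label{ap:lower}

Call a family of real matrices $\Phi=(\Phi_1,\dots,\Phi_N)$ \emph{admissible} if all the matrices $\Phi_i,\Phi_j^\top$ commute with one another, $\|\Phi_i-\Phi_j\|\le1$ on edges, and $\Phi_o=0$ for some agent $o$. In that case $\|\Phi_i\|\le\Delta$. For an instance on the same space, define
\[
S_\Phi(t)=\sum_ie^{-t\Phi_i}H_ie^{t\Phi_i},\qquad t\in\mathbb C .
\]
Let $X_i$ and $Y_i$ be the symmetric and skew-symmetric parts of $\Phi_i$, and let $J$ be the rotation of $\R^2$ by a right angle. For $z\in\mathbb C^2$, put
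\begin{equation}\label{eq:rot}
O_i(z)=\exp(z_1X_i\otimes J+z_2Y_i\otimes I_2),\qquad H_i(z)=O_i(z)^{-1}(H_i\otimes I_2)O_i(z).
\end{equation}
For real $z$ the matrices $O_i(z)$ are orthogonal, so $\HH(z)$ is an instance. If all $\Phi_i$ are skew-symmetric, we omit the factor $\R^2$, and nothing depends on $z_1$.

For $z\in[-s_0,s_0]^2$ we have $\|H_i^{1/2}O_i(z)H_i^{-1/2}-I\|\le2\sqrt\kappa\,\Delta s_0$. Since $(1\pm\delta/3)^2\in[1-\delta,1+\delta]$, it follows that
\begin{equation}\label{eq:s0}
\HH(z)\in\U_\delta(\HH)\quad\text{for }z\in[-s_0,s_0]^2,\qquad s_0=\frac{\delta}{6\Delta\sqrt\kappa}.
\end{equation}

We first show that a singularity of $S_\Phi$ limits the rate.

\begin{lemma}\label{le:key}
Let $\Phi$ be admissible, and let $S_\Phi(t_*)$ be singular with $|t_*|\le\rho$. Let $s_0>0$. If a linear algorithm is parameter-free on $\G$ and $r(\HH(z))\ge r>0$ for all $z\in[-s_0,s_0]^2$, then
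\[
r\le8e\rho\,\max\{2,\ \log(e\rho/s_0)\}.
\]
\end{lemma}

\begin{proof}
\emph{Analytic continuation.} For real $z$, run \eqref{eq:alg} on $\HH(z)$ with $b_i=0$ for $i\ne o$. By Definition~\ref{def:linear}, the variables $\tilde x_i=(I\otimes O_i)x_i$ satisfy
\[
\tilde x_i[k+1]=\sum_{j\in\mathcal N_i\cup\{i\}}A_{ij}^k(H_i(0))\,(I\otimes O_iO_j^{-1})\,\tilde x_j[k].
\]
Since $O_o=I$, we obtain $q_o[k]=Z_k(z)b_o$, where $Z_k$ depends on $z$ only through products of at most $k$ edge factors $O_iO_j^{-1}$. This formula extends $Z_k$ to an entire function. Define the residual
\[
E_k(z)=I-Z_k(z)\sum_iH_i(z),
\]
and write $\ell(z)=|\im z_1|+|\im z_2|$. The generators in \eqref{eq:rot} are skew-symmetric and commute, so $\|O_iO_j^{-1}\|\le e^{\ell(z)}$ on edges. Thus, for some constants $C_k$,
\begin{equation}\label{eq:type}
\|E_k(z)\|\le C_ke^{(k+2\Delta)\ell(z)} .
\end{equation}
For real $z$, convergence of the algorithm gives $E_k(z)\to0$.

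\emph{A crude uniform bound.} In a suitable fixed orthonormal basis, all real $O_i(z)$ are direct sums of plane rotations and an identity block. Let the angles of these rotations, for $i\ne o$, vary independently over a torus. Each point of the torus gives an instance. Hence the corresponding residuals, which are trigonometric polynomials of degree at most $k+2$ in each angle, tend to zero pointwise. By Baire's theorem they are uniformly bounded on some box. Proposition~\ref{pr:complex}a), applied to one angle at a time, bounds them by $C_0^{k+1}$ on the whole torus, with $C_0$ independent of $k$.

\emph{Complex parameters.} Let $\chi_k=\frac1k\log\|E_k\|$ and $\chi=\limsup_k\chi_k$. By \eqref{eq:type}, Proposition~\ref{pr:complex}b) applies in each variable in turn. Together with the crude bound, it shows that the $\chi_k$ are uniformly bounded above on compact sets. The crude bound also allows the reverse Fatou lemma in the resulting double integral. On $\R^2$ we have $\chi\le0$, and on $[-s_0,s_0]^2$ we have $\chi\le-r$. Therefore, for $z(t)=(-\ii t,t)$ with $t$ off the coordinate axes,
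\begin{equation}\label{eq:well}
\chi(z(t))\le2|t|\quad\text{always},\qquad
\chi(z(t))\le2|t|-r/4\quad\text{if }|t|\le s_0 .
\end{equation}

\emph{The singular point.} On the eigenspace $J=\ii$, the matrix $O_i(z(t))$ acts as $e^{t\Phi_i}$. Hence $\sum_iH_i(z(t_*))$ is singular. So $E_k(z(t_*))$ has the eigenvalue $1$, and $\chi_k(z(t_*))\ge0$ for every $k$. Also $t_*\ne0$, because $S\succ0$. Apply Proposition~\ref{pr:complex}c) with $s_1=\min\{s_0,|t_*|/e\}$ and $s_2=e|t_*|$. The reverse Fatou lemma and \eqref{eq:well} give
\[
0\le2e|t_*|-\frac{r}{4\log(e|t_*|/s_1)} ,
\]
which implies the claim.
\end{proof}

It remains to find a singularity at a distance of about $1/D$. The next lemma turns a field into commuting matrices by random sign rounding, as in \cite{nrt}. Put $\beta=4\sqrt{\log N}$.

\begin{lemma}\label{le:round}
Let $a$ be a field with $\lip(a)\le1$ and $a_o=0$, and let $\V$ be the span of the $a_i$. There is a finitely supported, symmetrically distributed random vector $\omega\in\V$ with $\mathbb E\,\omega\omega^\top=I_\V$ and $|(a_i-a_j)^\top\omega|\le\beta$ on all edges.
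\end{lemma}
\begin{proof}
Let $\epsilon$ have independent random signs as coordinates in an orthonormal basis of $\V$. Call $\epsilon$ bad if $|(a_i-a_j)^\top\epsilon|>\beta/\sqrt2$ on some edge. By Hoeffding's inequality, this has probability at most $N^2e^{-\beta^2/4}=N^{-2}$. Thus $\Sigma=\mathbb E[\epsilon\epsilon^\top1_{\rm bad}]$ has trace at most $1/N\le1/2$.

With probability $1/2$, let $\omega=\sqrt2\,\epsilon\,1_{\rm not\ bad}$. For each vector $w$ of an orthonormal eigenbasis of $\Sigma$, let $\omega=\pm w$, with a fair sign, with total probability equal to its eigenvalue. With the remaining probability, let $\omega=0$. The covariance is $(I-\Sigma)+\Sigma$.
\end{proof}

Let $\mathcal L$ be the finite-dimensional space $L^2$ of functions of $\omega$. We identify $\V$ isometrically with the linear functions in $\mathcal L$. Let $M_i$ be multiplication by $a_i^\top\omega/\beta$. The $M_i$ form an admissible family of symmetric matrices. They interchange even and odd functions, and $M_i1=a_i/\beta$.

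\begin{lemma}\label{le:singular}
There is an absolute constant $C_1$ with the following property. If $D\ge C_1\beta^8\Delta$, then some $\R^m\otimes\R^n$ carries an admissible family $\Phi$ such that $S_\Phi(t)$ is singular for some $|t|\le C_1\beta^3/D$.
\end{lemma}

\begin{proof}
Scaling all $H_i$ by the same factor changes neither $D$ nor the singularities, so assume $\lambda=1$. Let $v\in\R^m$ be a unit vector with $Sv=v$. The numbers $h_i=v^\top H_iv$ are positive and sum to one.

Define the seminorm $[\psi]=(\|\overline\psi\|^2+Q(\psi))^{1/2}$. Since $\sum_i\psi_i^\top H_i\psi_i=\overline\psi^\top S\overline\psi+Q(\psi)$, and by \eqref{eq:D},
\begin{equation}\label{eq:semi}
[\psi]^2\le\sum_i\psi_i^\top H_i\psi_i,\qquad\text{and}\qquad
[\psi]\le D\lip(\psi)\ \text{ if some }\psi_o=0 .
\end{equation}
An admissible family is simultaneously unitarily diagonalizable. Hence, for a unit vector $w$ and $|t|\Delta\le1$,
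\begin{equation}\label{eq:taylor}
\lip\big((e^{t\Phi}-I-t\Phi)w\big)\le2|t|^2\Delta ,
\end{equation}
and the same holds for $\Phi^\top$.

Let $D_1^2$ be the maximum of $Q(\psi)$ over $\lip(\psi)\le1$, and put $\eta=c_0/\beta^2$. We take $c_0\le1/2$ to be a small absolute constant, and then $C_1$ large. The constants in $O(\cdot)$ depend on neither.

\medskip\noindent\emph{Case 1: $D_1\ge\eta D$.}
Choose a field $a$ with $\lip(a)\le1$, $a_o=0$ and $Q(a)=D_1^2$, with values in $\mathcal X=\R^m\otimes\R^{n_0}$. Apply Lemma~\ref{le:round}, and set
\[
\mathcal X_+=\R^m\otimes\mathcal L_{\rm even},\qquad
\mathcal X_-=\mathcal X\oplus\big(\R^m\otimes(\mathcal L_{\rm odd}\ominus\V)\big).
\]
Embed $\mathcal L$ isometrically in $\mathcal X_+\oplus\mathcal X_-$ as follows: linear functions go to $\V\subset\mathcal X$, and a function $f\perp\V$ goes to $v\otimes f$. Let $\Phi_i$ act as $M_i$ on the image and as zero on its orthogonal complement. Put $x=v\otimes1$, so that $\Phi_ix=a_i/\beta$.

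Let $\Gamma=\pm I$ on $\mathcal X_\pm$. It commutes with $H_i$ and anticommutes with $\Phi_i$. So, for real $t$, the matrix
\[
\Gamma S_\Phi(t)=\sum_ie^{t\Phi_i}\,\Gamma H_i\,e^{t\Phi_i}
\]
is symmetric. At $t=0$ it has exactly $\dim\mathcal X_-$ negative eigenvalues. We show that at $t=2\beta/D_1$ it is negative definite on $\R x\oplus\mathcal X_-$. It must then be singular in between, which suffices because $2\beta/D_1\le2\beta^3/(c_0D)$.

Take a unit vector $\alpha x+w$ with $w\in\mathcal X_-$, and let $\psi_i^\pm$ be the components of $e^{t\Phi_i}(\alpha x+w)$ in $\mathcal X_\pm$. Each $\psi_i^+$ has the form $v\otimes f$ and has norm at most $|\alpha|+2t\Delta$. As $\sum_ih_i=1$,
\[
\Big(\sum_i(\psi_i^+)^\top H_i\psi_i^+\Big)^{1/2}\le|\alpha|+2t\Delta .
\]
The field $\psi^-$ equals $w+2\alpha a/D_1$ plus a remainder that vanishes at $o$ and obeys \eqref{eq:taylor}. By \eqref{eq:semi},
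\[
\Big(\sum_i(\psi_i^-)^\top H_i\psi_i^-\Big)^{1/2}\ge\zeta-2t^2\Delta D,\qquad
\zeta=\big(\|w+2\alpha\overline a/D_1\|^2+4\alpha^2\big)^{1/2}.
\]
Now $|\alpha|\le\zeta/2$, and $\|\overline a\|\le D$ gives $\|w\|\le\zeta+\zeta/\eta$. Thus $1\le|\alpha|+\|w\|\le3\zeta/\eta$, and so $\zeta-|\alpha|\ge\eta/6$. On the other hand,
\[
2t\Delta+2t^2\Delta D\le\frac{12\beta^2\Delta}{\eta^2D}<\frac\eta6
\]
once $C_1>72/c_0^3$. The negative part of the quadratic form therefore dominates, as required.

\medskip\noindent\emph{Case 2: $D_1<\eta D$.}
By \eqref{eq:D}, there are an agent $o$ and a field $\phi$, with values in some $\mathcal X=\R^m\otimes\R^{n_0}$, such that $\lip(\phi)\le1$, $\overline\phi=0$ and $R:=\|\phi_o\|\ge D/2$. Put $x=\phi_o/R$. For a real function $s$ on the agents with $\lip(s)\le1$ and $s_o=0$, we claim that
\begin{equation}\label{eq:harmless}
\|\overline{sx}\|\le6\Delta .
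\end{equation}
Indeed, $s_ix=s_i\phi_i/R-s_i(\phi_i-\phi_o)/R$. By the first part of \eqref{eq:semi}, the mean of the first term has norm at most $\Delta D_1/R\le2\Delta$. The second term vanishes at $o$ and has Lipschitz constant at most $2\Delta/R$, so its mean has norm at most $4\Delta$.

Let $a_i=(I-xx^\top)(\phi_i-\phi_o)$. By \eqref{eq:harmless}, $\|\overline a+Rx\|\le6\Delta$. Apply Lemma~\ref{le:round} to $a$. On $\mathcal L\otimes\R^3$, let $\Phi_i=M_i\otimes\Lambda$, where $\Lambda$ is the cyclic shift $e_0\mapsto e_1\mapsto e_2\mapsto e_0$. Let $\mathcal Y$ be the orthogonal complement of $1\otimes e_0$ and $\V\otimes e_1$. Embed $\mathcal L\otimes\R^3$ isometrically in $\mathcal X\oplus(\R^m\otimes\mathcal Y)$ by sending $1\otimes e_0$ to $x$, the space $\V\otimes e_1$ to $\V$, and $f\in\mathcal Y$ to $v\otimes f$. The image is
\[
\mathcal A=\R x\oplus\V\oplus(v\otimes\mathcal Y).
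\]
Let $\Pi$ be the orthogonal projection onto $\mathcal A$, and extend $\Phi_i$ by zero on $\mathcal A^\perp$. This family is admissible.

For a unit vector $w\in\mathcal A$, split the field $\Phi w$, or the field $\Phi^\top w$, along the three summands of $\mathcal A$. We apply $\Pi$ to the mean of each part.
\begin{itemize}
\item The part in $\R x$ contributes at most $6\Delta$ in norm, by \eqref{eq:harmless}.
\item A part $(v\otimes f_i)_i$ contributes $v\otimes\sum_ih_if_i$, which has norm at most $\Delta$.
\item The part in $\V$ contributes a vector in $\R x\oplus\V$ of norm at most $D$.
\end{itemize}
Because of the shift, $\Phi w$ has no part in $\V$ if $w\in\V$, and $\Phi^\top w$ has none if $w\in\R x\oplus\V$. Moreover $\Phi x=a/\beta$. Hence, up to errors $O(\Delta)$ in norm, the maps $w\mapsto\Pi\overline{\Phi w}$ and $w\mapsto\Pi\overline{\Phi^\top w}$ equal operators $P_1$ and $P_2$ on $\mathcal A$ that have norm $O(D)$, have range in $\R x\oplus\V$, and satisfy
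\begin{equation}\label{eq:triangular}
P_1x=-(R/\beta)x,\qquad P_1\V=0,\qquad P_2(\R x\oplus\V)=0 .
\end{equation}

Now consider the following linear system for $w,F$ in the complexification of $\mathcal A$, in which $\psi_i=(e^{t\Phi_i}-I)w$:
\begin{equation}\label{eq:system}
\begin{aligned}
w+\Pi\overline\psi-\Pi S^{-1}F&=0,\\
F+\sum_i(e^{-t\Phi_i}-I)H_i(S^{-1}F+\psi_i-\overline\psi)&=0 .
\end{aligned}
\end{equation}
A nonzero solution makes $S_\Phi(t)$ singular. To see this, let $\hat w=S^{-1}F-\overline\psi$. The first equation says $\Pi\hat w=w$. Therefore $e^{t\Phi_i}\hat w=\hat w+\psi_i$ and $\sum_iH_ie^{t\Phi_i}\hat w=F$. The second equation then says $S_\Phi(t)\hat w=0$. Finally, $\hat w=0$ would force $w=F=0$.

By \eqref{eq:semi} and \eqref{eq:taylor}, the matrix of \eqref{eq:system} is
\begin{equation}\label{eq:model}
\begin{bmatrix}I+tP_1&-\Pi S^{-1}\Pi\\0&I-tP_2^\top\end{bmatrix}
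+O\big(|t|\Delta+|t|^2\Delta D+|t|^2D_1^2\big).
\end{equation}
For the lower right block, note that its transpose is $w'\mapsto w'+\Pi\overline{\psi'}$, where $\psi_i'=(e^{-t\Phi_i^\top}-I)w'$. The lower left block has the bilinear form $\sum_i(\psi_i'-\overline{\psi'})^\top H_i(\psi_i-\overline\psi)$, which is $O(|t|^2D_1^2)$ on unit vectors by the Cauchy--Schwarz inequality. Complex fields are handled through their real and imaginary parts.

By \eqref{eq:triangular}, the first matrix in \eqref{eq:model} has determinant $1-tR/\beta$. On the circle $|1-tR/\beta|=1/2$ we have $|t|\le3\beta/D$. There, again by \eqref{eq:triangular}, each diagonal block has an inverse of norm $O(\beta)$. Since $\|S^{-1}\|=1$, the inverse of the first matrix has norm $O(\beta^2)$. The error term is $O(\beta^2\Delta/D+\beta^2\eta^2)$. The product of these two bounds is $O(1/C_1+c_0^2)$, which is less than one by our choice of constants.

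Scaling the error term from $0$ to $1$ thus keeps the matrix invertible on the circle. By the argument principle, the determinant of \eqref{eq:system} has a zero inside the circle, and so with $|t|\le3\beta/D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $r>0$ be any lower bound for the rates on $\U_\delta(\HH)$. It suffices to show that $r\le C\beta^8\log(N\kappa/\delta)/D$.

Suppose first that $D\ge C_1\beta^8\Delta$. Lemma~\ref{le:singular} gives a singularity within $\rho=C_1\beta^3/D\le1/\Delta$. By Lemma~\ref{le:key} and \eqref{eq:s0}, $r\le8e\rho\log(6e\sqrt\kappa/\delta)$, which is enough.

Suppose now that $D<C_1\beta^8\Delta$. Let $o$ be an endpoint of a diameter, and let $s_i=\dist(o,i)$. Use the base instance and the admissible family
\[
H_i'=H_i\otimes\begin{bmatrix}1&\delta\\\delta&1\end{bmatrix},\qquad
\Phi_i=s_i\,I_m\otimes\diag(1,-1).
\]
The rotations \eqref{eq:rot} act trivially on the factor $\R^m$, so $\HH'(z)\in\U_\delta(\HH)$ for all real $z$. With $S_\pm=\sum_ie^{\pm2ts_i}H_i$, the matrix $S_\Phi(t)$ of the instance $\HH'$ is
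\[
\begin{bmatrix}S&\delta S_-\\\delta S_+&S\end{bmatrix}.
\]
It is singular when $\delta^2S^{-1}S_+S^{-1}S_-$ has the eigenvalue $1$. For real $t$, this matrix is similar to a product of two positive definite matrices, so its eigenvalues are positive. They equal $\delta^2$ at $t=0$, and they are at least $\delta^2e^{2t\Delta}/(N\kappa)^2$ for $t\ge0$. Hence there is a singularity with $0<t\le\log(N\kappa/\delta)/\Delta$. Lemma~\ref{le:key}, with $s_0$ large, gives
\[
r\le\frac{16e\log(N\kappa/\delta)}{\Delta}\le\frac{16e\,C_1\beta^8\log(N\kappa/\delta)}{D}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{ap:upper}

\emph{Part a).} The weighted subgraph is connected and $\sum_i\nabla f_i(\theta^*)=0$. So there are vectors $z_{ij}=-z_{ji}$ with $\sum_jc_{ij}z_{ij}=\nabla f_i(\theta^*)$, and $u^*_{ij}=\theta^*+z_{ij}$ is a fixed point of $W$. By \eqref{eq:balance} and strong convexity, every fixed point has $q_i=\theta^*$.

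The map $u[pK]\mapsto u[(p+1)K]$ is a strict convex combination of the identity and a nonexpansive map, and it fixes $\Fix W$. It has no other fixed point. Indeed, if $W(u)\ne u$, the first step of \eqref{eq:halpern} is strictly closer to $u^*$ than $u$ is, and so are all later steps of the period. By Proposition~\ref{pr:fixed}a), $u[pK]$ converges to a point of $\Fix W$. Within a period, the distance to any fixed point never exceeds its initial value. Hence $u[k]$ converges and $q_i[k]\to\theta^*$.

\medskip\noindent\emph{Part b).} We first prove the error bound
\begin{equation}\label{eq:eb}
\dist_c(u,\Fix W)\le12D\,\varepsilon,\qquad \varepsilon:=\|u-W(u)\|_c .
\end{equation}
For a field $\psi$, write $(\iota\psi)_{ij}=\psi_i$ and $(d\psi)_{ij}=\psi_i-\psi_j$. Let $\xi_i=q_i-\theta^*$. Then $\nabla f_i(q_i)-\nabla f_i(\theta^*)=G_i\xi_i$ for an averaged Hessian $G_i$ with $\frac12H_i\preceq G_i\preceq\frac32H_i$. Put $\langle\psi,\psi'\rangle_G=\sum_i\psi_i^\top G_i\psi'_i$. When $\overline\psi=0$, inequality \eqref{eq:poincare} gives
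\begin{equation}\label{eq:two}
\|\iota\psi\|_c\le D\|d\psi\|_c,\qquad\|\psi\|_G\le\sqrt{3\lambda/2}\,D\|d\psi\|_c .
\end{equation}

Write $u-u^*=\iota\xi+z$, and let $z^s_{ij}=(z_{ij}+z_{ji})/2$. Then $u-W(u)=d\xi+2z^s$, and the two terms are orthogonal. Thus $\|d\xi\|_c\le\varepsilon$ and $\|z^s\|_c\le\varepsilon/2$. Moreover, \eqref{eq:wave} gives $\sum_jc_{ij}z_{ij}=G_i\xi_i$, that is,
\begin{equation}\label{eq:weak}
\langle\psi,\xi\rangle_G=2\lambda D\,\langle\iota\psi,z\rangle_c\qquad\text{for every field }\psi .
\end{equation}

Split $\xi=w+\phi$, where $w=\overline\xi$ is a constant field. Test \eqref{eq:weak} with $w$. Since $\langle\iota w,z\rangle_c=\langle\iota w,z^s\rangle_c$ and $\|w\|_G^2\ge\lambda\|w\|^2/2$, we find
\[
\|w\|_G\le\|\phi\|_G+\sqrt{2\lambda}\,D\varepsilon\le\big(\sqrt{3/2}+\sqrt2\big)\sqrt\lambda\,D\varepsilon .
\]
Together with \eqref{eq:two}, this yields $\|\iota\xi\|_c\le5D\varepsilon$ and $\|\xi\|_G\le4\sqrt\lambda\,D\varepsilon$.

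Next, decompose $z=z^s+d\psi+z^0$ orthogonally. Here $\overline\psi=0$, and $z^0$ is antisymmetric with $\sum_jc_{ij}z^0_{ij}=0$. We have $\langle\iota\psi,d\psi\rangle_c=\frac12\|d\psi\|_c^2$ and $\langle\iota\psi,z^0\rangle_c=0$. By \eqref{eq:weak} and \eqref{eq:two},
\[
\|d\psi\|_c^2=\frac{\langle\psi,\xi\rangle_G}{\lambda D}-2\langle\iota\psi,z^s\rangle_c
\le\big(4\sqrt{3/2}+1\big)D\varepsilon\,\|d\psi\|_c ,
\]
so $\|d\psi\|_c\le6D\varepsilon$. The point $u^*+z^0$ is fixed by $W$, and its distance from $u$ is at most $5D\varepsilon+\varepsilon/2+6D\varepsilon$. As $D\ge1/2$, this proves \eqref{eq:eb}.

By \eqref{eq:eb} and Proposition~\ref{pr:fixed}b), each period multiplies $\dist_c(u,\Fix W)$ by at most $24D/(K+1)\le1/2$. Within a period, this distance does not exceed its initial value. Finally, $\iota q=(u+y)/2$, so \eqref{eq:balance} gives $\|\iota\xi\|_c\le\dist_c(u,\Fix W)$. Since $\|\iota\xi\|_c^2=\sum_i\nu_i\|\xi_i\|^2$, the claim follows. \qed

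\section{Proof of the corollaries}\label{ap:cor}

\subsection{Proof of Corollary \ref{cor:similar}}

Let $\mu$ and $L$ be the extreme eigenvalues of the common Hessian. Let $s$ be a real function with $\lip(s)\le1$, variance $\sigma^2$ and $s_o=0$. Let $\Phi_i$ act as $s_iJ$ on a plane spanned by eigenvectors for $\mu$ and $L$, and as zero on its complement. This family is skew-symmetric, so the dimension is not increased. On the plane, for real $y$,
\[
\begin{aligned}
4\det\frac{S_\Phi(\ii y)}{N}&=(L+\mu)^2-\frac{(L-\mu)^2}{N^2}\sum_{i,j}\cosh\big(2y(s_i-s_j)\big)\\
&\le4\mu L-4(L-\mu)^2\sigma^2y^2 .
\end{aligned}
\]
The determinant is positive at $y=0$. So it vanishes for some $y\le\sqrt\kappa/((\kappa-1)\sigma)$, and this bound is at most $\rho:=2/(\sigma\sqrt\kappa)$. By Lemma~\ref{le:key} and \eqref{eq:s0}, any lower bound $r$ for the rates on $\U^1_\delta(\HH)$ satisfies
\[
r\le\frac{16e}{\sigma\sqrt\kappa}\log\frac{12e\Delta}{\sigma\delta}.
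\]
The claim follows from $16e<44$ and $12e<33$. \qed

\subsection{Proof of Corollary \ref{cor:scale}}

Write the maximum as $1-g$. We may assume $g\ge1/h$. Take $H_i=\diag(1/h,h)$ and the family $\Phi$ of the previous proof, so that $\rho=2/(\sigma h)$. At $z=0$, the iteration matrix is the direct sum of the two scalar iteration matrices. Its size is fixed. By rationality, its norm and its Lipschitz constant in real $z$ are bounded by a power of $h$.

The eigenvalues of two $n\times n$ matrices $A,A'$ can be matched within $4(\|A\|+\|A'\|)^{1-1/n}\|A-A'\|^{1/n}$ \cite[Chapter VIII]{bhatia}.  Hence there is a constant $b$ such that, for large $h$ and $z\in[-h^{-b},h^{-b}]^2$, the eigenvalues move by at most $1/(2h)$. Those matched to eigenvalues other than $1$ have modulus at most $1-g/2$. The rest equal $1$, by the assumption on the multiplicity.

The output error is a sum of polynomials in $k$ times $k$-th powers of these eigenvalues, plus a constant. As it tends to zero, the part associated with $1$ vanishes, and the rate is at least $g/2$. Lemma~\ref{le:key} with $s_0=h^{-b}$ now gives $g\le C'(\log h)/h$. \qed

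\end{document}
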